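\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{{\rm P}}
\newcommand{\EE}{{\rm E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf How Central Is the Metric Median?\\ A Dimension-Free Centerpoint Theorem in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global metric quantiles order the points $u$ of a metric space by their average local rank $J(u)=\PP(d(X,Z)\le d(X,u))$, where $X$ and $Z$ are independent observations. The metric median minimizes $J$. When distances have no ties, an observation picked at random has expected rank exactly $1/2$, and we ask whether the median must do better by a fixed margin. In separable Hilbert spaces it must: there is an absolute constant $\eps_*>0$ such that every tie-free distribution has a point with $J<1/2-\eps_*$. The constant, which we do not compute, is independent of the dimension, and no symmetry, moment or smoothness condition is needed. For atomless distributions on the real line, we show that the optimal bound is $\min J\le 25/54$. On spheres and in $\ell_1$, by contrast, there are tie-free distributions for which no point has rank below $1/2$.
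\end{abstract}

\noindent{\it Keywords:} Metric median, Global metric quantile, Centerpoint theorem, Statistical depth, Borda score

\section{Introduction}

A center-outward ordering of data is useful only if its center is more central than an ordinary observation. Guarantees on the depth of the deepest point are known as centerpoint theorems. The classical one states that every distribution on $\mathbb R^p$ has a point of halfspace depth at least $1/(p+1)$ \citep{Rado}; see \citet{MN} for a recent analogue based on translates of a convex body. The classical bound is sharp and vanishes in high dimensions. Dimension-free statements have been obtained by relaxing the comparisons, either by replacing the point with a ball \citep{ABMT} or by discounting all distances to it by a constant factor \citep{FF}.

This paper studies the ordering proposed by \citet{LWZZ}, which is built on the metric distribution function of \citet{Wang}. Each observation ranks the points of the space by proximity, $J(u)$ is the average rank received by $u$, and a minimizer of $J$ is a metric median. The function $1-J$ is also the preference centrality of \citet{LZa,LZb}. In the language of voting, it is the Borda score when both voters and rival candidates are drawn from the population, as in the representative-candidate model of \citet{CDK}.

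The minimum $L$ of $J$ appears twice in \citet{LWZZ}. Their global quantiles are defined under the assumption that $L$ differs from the maximum of $J$. In discussing robustness, they also remark that $L<1/2$ for symmetric distributions with a positive continuous density. Without ties, averaging always gives $L\le1/2$. We know of no better bound that holds for all tie-free distributions, even on the real line. Could the best point of the whole space be barely better than an observation chosen blindly?

We show that in Hilbert spaces it cannot: $L\le 1/2-\eps_*$ for every tie-free distribution, with one constant $\eps_*>0$ for all dimensions and with no relaxation of the comparisons. For an electorate with tie-free Euclidean preferences, this says that some platform obtains an expected vote share above $1/2+\eps_*$ against a randomly chosen citizen, however many issues there are. On the real line the optimal margin is $1/27$. The geometry is essential, since there is no margin on spheres or in $\ell_1$.

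Section~\ref{s:pre} fixes notation. Section~\ref{s:hil} states the Hilbert space bound and its empirical version. Section~\ref{s:line} treats the real line, Section~\ref{s:non} gives the counterexamples, and Section~\ref{s:con} lists open questions. The proofs are in the Appendices.

\section{Preliminaries}\label{s:pre}

Let $\mu$ be a Borel probability measure on a separable metric space $(\mathcal M,d)$, and let $X,Y,Z$ be independent with law $\mu$. Write $\bar B(u,r)$ for the closed ball. The metric distribution function is $F_\mu(x,u)=\mu(\bar B(x,d(x,u)))$, and we put
\[
J_\mu(u)=\EE F_\mu(X,u)=\PP\big(d(X,Z)\le d(X,u)\big),\qquad L(\mu)=\inf_{u\in\mathcal M}J_\mu(u).
\]
We call $X$ the \emph{voter} and $Z$ the \emph{rival}. The empirical function $J_{\mu,n}$ of \citet{LWZZ} is obtained by replacing $\mu$ with the empirical measure.

\begin{definition}
The tie probability of $\mu$ is $t(\mu)=\PP(d(X,Y)=d(X,Z))$. The law $\mu$ is tie-free if $t(\mu)=0$.
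\end{definition}

Laws with a density on $\mathbb R^p$ or on a sphere are tie-free, as are all atomless laws on $\mathbb R$. Exchanging $Y$ and $Z$ gives
\begin{equation}\label{e:mean}
\EE J_\mu(Y)=\{1+t(\mu)\}/2 .
\end{equation}

\section{The metric median in Hilbert spaces}\label{s:hil}

\subsection{A dimension-free bound}

Proposition~\ref{p:main} is the main result. Its proof occupies Appendix~\ref{a:main}.

\begin{proposition}\label{p:main}
There is an absolute constant $\eps_*>0$ with the following property. If $\mu$ is a Borel probability measure on a separable real Hilbert space and $t(\mu)\le\eps_*$, then the closed convex hull of its support contains a point $u$ with
\[
J_\mu(u)<\tfrac12-\eps_* .
\]
\end{proposition}

Some restriction on ties is necessary, since $J_\mu\equiv1$ for a point mass. For a single law with positive density on $\mathbb R^p$, the strict inequality $L(\mu)<1/2$ already follows from \eqref{e:mean}, because $J_\mu$ tends to $1$ at infinity. The content of the proposition is the uniform margin.

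\begin{remark}
The proposition applies to every metric space isometric to a closed convex subset of a separable Hilbert space. Examples are the $2$-Wasserstein space of distributions on $\mathbb R$ and the symmetric positive definite matrices with the log-Euclidean metric.
\end{remark}

\subsection{Empirical version}

Suppose that $X_1,\dots,X_n$ lie in a Hilbert space and that $d(X_i,X_j)\ne d(X_i,X_k)$ whenever $j\ne k$. Their empirical measure has tie probability $1/n$. Hence, for $n\ge1/\eps_*$, some $u$ in their convex hull satisfies $J_{\mu,n}(u)<1/2-\eps_*$. This statement is deterministic, and the dimension may exceed $n$.

\begin{remark}
In general $u$ must be sought off the support. For the uniform law on a circle in $\mathbb R^2$, $J_\mu$ equals $1/2$ on the circle and $1/3$ at its center. The bound therefore does not cover the empirical metric median of \citet{LWZZ}, which is selected among the observations.
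\end{remark}

\subsection{Relation with other depth functions}

By symmetry in $X$ and $Z$,
\begin{align*}
1-2J_\mu(u)={}&\PP\big(d(X,Z)>\max\{d(X,u),d(Z,u)\}\big)\\
&-\PP\big(d(X,Z)\le\min\{d(X,u),d(Z,u)\}\big).
\end{align*}
The first term is the lens depth \citep{LM}. The second is, up to ties, the outlier probability minimized by the crowd-median of \citet{HU}. Under the assumptions of Proposition~\ref{p:main}, some point $u$ thus faces the longest side of the triangle $uXZ$ more often than the shortest side, by a margin of $2\eps_*$.

\subsection{Idea of the proof}

If the proposition failed, then by \eqref{e:mean} almost every observation would nearly minimize $J_\mu$. We try to improve a group of peripheral observations by moving them inward. Distant voters welcome the move. Nearby voters may object, and their objections are costly if they see many rivals at almost equal distances.

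We work near a point that almost maximizes a convex function containing the mean distance to the data. This choice makes the loss at most a constant times the gain at most scales. If the loss is really that large, two things follow. The ratio of mass to radius must grow geometrically as the radius shrinks, since otherwise the objecting voters lie near a line and rarely see ties. But such growth creates a dense cluster that can be moved at a profit. The summation of deviations from a line over scales is in the spirit of \citet{Jones}, although no result of that paper is used.

\section{The metric median on the real line}\label{s:line}

Proposition~\ref{p:line} identifies the optimal constant in dimension one. It is proved in Appendix~\ref{a:line}.

\begin{proposition}\label{p:line}
The supremum of $L(\mu)$ over atomless laws on $\mathbb R$ is $\frac12-\frac1{27}=\frac{25}{54}$. The supremum over laws with a positive continuous density is the same.
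\end{proposition}

In particular $\eps_*\le1/27$. The nearly extremal laws that we construct are symmetric. Their outer thirds are spread over many scales, and $J_\mu$ is nearly constant on most of the mass in the middle third.

\section{Spaces without a margin}\label{s:non}

Proposition~\ref{p:non} shows that neither smoothness of the space nor a linear structure suffices. The proof is in Appendix~\ref{a:non}.

\begin{proposition}\label{p:non}
(i) If $\mu$ has an antipodally symmetric density on a sphere with the geodesic distance, then $J_\mu\equiv1/2$. (ii) There is a compactly supported tie-free law on $\ell_1$ with $L(\mu)=1/2$.
\end{proposition}

\citet{LWZZ} note that $J_\mu$ is constant for the uniform law on the sphere. By (i), their nondegeneracy assumption also fails for every Watson and Bingham distribution, however concentrated.

\section{Conclusion and discussion}\label{s:con}

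For tie-free data in a Hilbert space, the best average rank is separated from that of a random observation by a universal margin. Our argument gives an extremely small value of $\eps_*$, and we do not know the optimal margin in any dimension above one. In particular, we do not know whether it remains $1/27$. It is also open whether a margin exists in Hadamard spaces, which include phylogenetic tree spaces and positive definite matrices with the affine-invariant metric, or in $\ell_p$ for $1<p<\infty$, $p\ne2$.

\appendix

\section{Proof of Proposition~\ref{p:main}}\label{a:main}

Write $|x|$ for the norm and $\hat x=x/|x|$, with $\hat0=0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Call $\mu$ \emph{$\eps$-flat} if $t(\mu)\le\eps$ and $J_\mu\ge1/2-\eps$ everywhere. Projection onto the closed convex hull of the support does not increase $J_\mu$. It therefore suffices to show that no $\eps$-flat law exists when $\eps$ is a small enough absolute constant.

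\subsection{Moves and normalization}

A \emph{move} is a Borel map $y\mapsto y^*$ defined on a bounded Borel set $A$. Its \emph{loss} at $y$ is
\[
\ell(y)=\PP\big(|X-y|<|X-Z|\le|X-y^*|\big).
\]
A voter $x$ \emph{objects} if $|x-y^*|>|x-y|$. Only objecting voters contribute to the loss.

\begin{lemma}\label{l:move}
Let $\mu$ be $\eps$-flat and $s>0$. Put $A_x=\{y\in A:|x-y^*|\le|x-y|-s\}$ and $N=1+\lfloor\diam A/s\rfloor$. Then
\[
\frac1{2N}\int\mu(A_x)^2\,d\mu(x)\le\int_A\ell\,d\mu+2\eps .
\]
\end{lemma}

\begin{proof}
We have $J_\mu(y)-J_\mu(y^*)=g(y)-\ell(y)$, where the gain is $g(y)=\PP(|X-y^*|<|X-Z|\le|X-y|)$. Flatness and \eqref{e:mean} give
\[
\int_A(g-\ell)\,d\mu\le\int(J_\mu-\tfrac12+\eps)\,d\mu\le2\eps .
\]
Fix $x$ and cover the values of $|x-\cdot|$ on $A_x$ by $N$ disjoint half-open intervals of length $s$. Consider the pairs $(y,z)\in A_x^2$ that fall in the same interval and satisfy $|x-z|\le|x-y|$. By symmetry and Cauchy--Schwarz, they have measure at least $\mu(A_x)^2/(2N)$. Each has $|x-y^*|<|x-z|$ and so contributes to the gain.
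\end{proof}

Put $a=1/13$. Call $\mu$ \emph{normalized} if its support has diameter at most $1$ and every closed ball of radius $a$ has mass at most $4/5$.

\begin{lemma}\label{l:norm}
If $\eps$ is small and an $\eps$-flat law exists, then a normalized $100\eps$-flat law exists.
\end{lemma}

\begin{proof}
Let $r$ be the infimum of the radii of balls of mass at least $3/4$. Such balls intersect pairwise, so $r=0$ would produce an atom of mass at least $3/4$, contradicting $t(\mu)\le\eps$. Rescale and translate so that $r=1/12$ and $\mu(\bar B(0,1/6))\ge3/4$. If $|y|\ge1/2$, voters and rivals in this ball give $J_\mu(y)\ge9/16$. Markov's inequality for $J_\mu-1/2+\eps$ yields $\mu\{|y|\ge1/2\}\le32\eps$. Now condition $\mu$ on $\bar B(0,1/2)$. This changes $J_\mu$ by at most $64\eps$ and multiplies masses by at most $(1-32\eps)^{-1}$.
\end{proof}

\subsection{Two small clusters}

\begin{lemma}\label{l:two}
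There is an absolute $\eta_0\in(0,1/4)$ such that no $\eta_0$-flat law gives mass at least $1/2-\eta_0$ to each of two balls of radius $\eta_0$ whose centers are at least $a/2$ apart.
\end{lemma}

\begin{proof}
Suppose that such laws exist along a sequence $\eta\to0$, to which $o(1)$ refers. Let $\alpha$ and $\beta$ be the conditional laws on the two balls. In this proof $X,Z\sim\alpha$ and $W,W'\sim\beta$ are independent.

Since $t(\alpha)=o(1)$, the infimum of the radii of balls of $\alpha$-mass at least $0.9$ lies in $(0,\eta]$. Rescale and translate so that it equals $1/2$ and $I=\bar B(0,1)$ has $\alpha(I)\ge0.9$. There is then a unit vector $e$ such that
\begin{equation}\label{e:far}
|W-u|=|W|-\ip ue+o(1)
\end{equation}
uniformly in $W$ and in $|u|\le200$. Put $f(u)=\PP(|W-Z|\le|W-u|)$. Splitting according to the clusters of the voter and the rival gives $J_\mu(u)=\frac14\{1+J_\alpha(u)+f(u)\}+o(1)$ for these $u$. Flatness therefore implies
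\begin{equation}\label{e:two}
f(u)\ge\PP(|X-u|<|X-Z|)-o(1),\qquad |u|\le200 .
\end{equation}

\emph{Step 1: $\alpha$ is essentially bounded.} Let $\pi(h)=\PP(|W-Z|\le|W|-h)$ and $T(h)=\PP(|Z|\ge h)$, so that $\pi\le T$. For $50\le h\le74$ take the random point $u=Y+h\widehat{W'}$, where $Y\sim\alpha(\cdot\mid I)$ is independent of the other variables. By \eqref{e:far}, $f(u)\le\pi(h-2)$.

The inequality $|X-u|<|X-Z|$ holds on two disjoint events. The first is $\{X\in I,\ |Z|\ge h+4\}$. The second is
\[
\{|W'-X|\le|W'|-h/2-2,\quad Z\in I,\quad |X-Y|\le|X-Z|\}.
\]
Indeed, on the second event $\ip X{\widehat{W'}}\ge h/2+2$, so $X\notin I$ and $|X-u|<|X-Y|$. Averaging \eqref{e:two} over $u$, and using $h/2+2\le48$, gives
\begin{equation}\label{e:pi}
\pi(h-2)\ge0.9\,T(h+4)+0.45\,\pi(48)-o(1).
\end{equation}
Some $h\in\{50,56,62,68,74\}$ has $\pi(h-2)-\pi(h+4)\le0.2\,\pi(48)$. For this $h$, \eqref{e:pi} gives $0.45\,\pi(48)\le0.3\,\pi(48)+o(1)$. Hence $\pi(48)=o(1)$, and \eqref{e:pi} with $h=50$ gives $T(54)=o(1)$.

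\emph{Step 2: $\alpha$ cannot be bounded.} Condition $\alpha$ on $\bar B(0,54)$, which preserves \eqref{e:two}. Let $\bar x$ be its mean and $\sigma^2=\EE|Z-\bar x|^2$. Balls of radius $0.4$ have mass at most $0.9+o(1)$, so $\sigma^2\ge0.01$. Put $w=0.05$, $x_1=\ip{x-\bar x}e$ and $k(h)=\alpha\{x_1\ge h\}$.

Take $u=\bar x+he$ with $0\le h\le110$. If $x_1\ge h-w$, then
\[
|x-u|^2=|x-\bar x|^2-x_1^2+(x_1-h)^2\le|x-\bar x|^2+w^2 .
\]
Also $\EE|x-Z|^2=|x-\bar x|^2+\sigma^2$, and $|x-Z|\le108$ for $|x|\le54$. For these $x$ it follows that $\PP(|x-Z|>|x-u|)\ge(\sigma^2-w^2)/108^2\ge c$. By \eqref{e:far} and \eqref{e:two},
\[
k(h-w/2)\ge c\,k(h-w)-o(1).
\]
Since $x_1$ has mean zero and is at most $108$, we have $k(-w)\ge w/(108+w)$. A bounded number of iterations, with $h=0,w/2,w,\dots$, gives $k(109)>0$. This contradicts $x_1\le108$.
\end{proof}

\subsection{A peripheral point}

From now on $\mu$ is a normalized $\eps$-flat law with support $\Sigma$. We introduce a parameter $\rho>0$, which will finally be fixed as a small absolute constant. All statements are for $\rho$ small and for $\eps$ below a threshold that depends only on $\rho$. In particular, $\eps\le\min\{\eta_0,e^{-1/\rho^2}\}$.

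If some ball of radius $\eta_0$ has mass at least $1/2-\eta_0$, let $o$ be its center. Otherwise choose any $o\in\Sigma$. In both cases $|y-o|\le2$ on $\Sigma$. Define
\[
\Phi(y)=K|y-o|^2+\int|y-z|\,d\mu(z),\qquad K=4/a^2,\qquad C_0=4K+1 .
\]

\begin{lemma}\label{l:base}
There is $y_0\in\Sigma$ such that
\[
\mu(\bar B(y_0,\rho))\ge\rho^5,\qquad \mu\{\Phi>\Phi(y_0)+\rho^2\}\le e^{-1/\rho^2},\qquad \mu(\bar B(y_0,\eta_0))<\tfrac12-\eta_0 .
\]
\end{lemma}

\begin{proof}
Put $\tau=\rho^4$. Choose $h$ to maximize $e^{h/\tau}\mu\{\Phi\ge h\}$; the maximum exists by upper semicontinuity, as $0\le\Phi\le C$ on $\Sigma$. Let $A=\Sigma\cap\{\Phi\ge h\}$ and $m=\mu(A)$. Then $m\ge e^{-C/\tau}$ and
\begin{equation}\label{e:level}
\mu\{\Phi\ge h+s\}\le me^{-s/\tau}\qquad\text{for all }s\in\mathbb R .
\end{equation}
Move $y\in A$ to $y^*=y+\tau v(y)$, where $v(y)=2K(o-y)+\int\widehat{z-y}\,d\mu(z)$. We have $|v(y)|\le C_0$, and convexity gives $\Phi(x)\ge\Phi(y)-\ip{v(y)}{x-y}+K|x-y|^2$. Consequently
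\begin{equation}\label{e:step}
|x-y^*|^2-|x-y|^2\le2\tau\{\Phi(x)-h-K|x-y|^2+C\tau\}.
\end{equation}

For each $y\in A$, the voters $x\in\Sigma$ with $|x-y|>a$ and $\Phi(x)\le h+1$ have mass at least $1/6$. By \eqref{e:step} they satisfy $|x-y^*|\le|x-y|-\tau$. Lemma~\ref{l:move} with $s=\tau$, and Cauchy--Schwarz, give $\int_A\ell\,d\mu\ge c\tau m^2$ once $\eps$ is small in terms of $\rho$.

An objecting voter satisfies $\Phi(x)\ge h+K|x-y|^2-C\tau$. By \eqref{e:level}, those with $|x-y|\ge\rho/4$ have mass at most $Cme^{-1/\rho^2}$. The others have mass at most $Cm$, and for them only rivals in $\bar B(y,\rho)$ contribute to the loss. Thus
\[
\ell(y)\le Cm\{\mu(\bar B(y,\rho))+e^{-1/\rho^2}\}.
\]
Some $y_0\in A$ therefore has $\mu(\bar B(y_0,\rho))\ge c\rho^4-e^{-1/\rho^2}\ge\rho^5$.

The second assertion follows from \eqref{e:level}. If $|y_0-o|\le a/2$, then $\Phi(y_0)\le2$, whereas $\Phi\ge4$ outside $\bar B(o,a)$, on a set of mass at least $1/5$. This contradicts the second assertion. So $|y_0-o|>a/2$, and the third assertion follows from Lemma~\ref{l:two} and the choice of $o$.
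\end{proof}

Translate so that $y_0=0$. Let $\Sigma'=\Sigma\cap\{\Phi\le\Phi(0)+\rho^2\}$, whose complement has mass at most $e^{-1/\rho^2}$. For $R\ge0$ define
\begin{gather*}
p(R)=\mu(\bar B(0,R)),\qquad\theta(R)=p(R)+R,\qquad\delta(R)=R\,\theta(R),\\
v_R=2Ko+\int_{|z|>R}\hat z\,d\mu(z),\qquad b(x,z)=|x-z|-|z|+\ip x{\hat z}\ge0 .
\end{gather*}
Then $|v_R|\le C_0$ and $|v_R-v_0|\le p(R)$. For $x\in\Sigma'$, expand the inequality $\Phi(x)-\Phi(0)\le\rho^2$ and use $|x-z|-|z|\ge|x|-2R$ for $|z|\le R$. This gives
\[
\ip{v_R}x\ge K|x|^2+p(R)(|x|-2R)+\int_{|z|>R}b(x,z)\,d\mu(z)-\rho^2 .
\]
Since $K\ge2$ and $|x|^2\ge R(|x|-2R)$, we obtain the basic inequality
\begin{equation}\label{e:star}
\ip{v_R}x\ge|x|^2+\theta(R)(|x|-3R)+\int_{|z|>R}b(x,z)\,d\mu(z),\qquad x\in\Sigma',\ R\ge\rho .
\end{equation}

\begin{lemma}\label{l:atom}
$\theta(\rho^{1/10})\to0$ as $\rho\to0$, uniformly in $\mu$.
\end{lemma}

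\begin{proof}
Fix $\eta\in(0,1)$ and let $M$ be a large absolute multiple of $1/\eta$. Suppose that $\rho\le R\le\eta_0$ and $p=p(R)\ge\eta$. Move $A=\Sigma\cap\bar B(0,R)$ by $y^*=y+MRv_R$. For $x\in\Sigma'$ with $|x|>M^2R$, \eqref{e:star} gives
\[
|x-y^*|^2-|x-y|^2\le MR\{C_0^2MR+2C_0R-2\eta(|x|-3R)\}\le-MR\eta|x| .
\]
Hence $|x-y^*|\le|x-y|-3R$, and Lemma~\ref{l:move} applies with $s=3R$ and $N=1$.

For the remaining voters in $\Sigma'$, only rivals in $\bar B(0,3M^2R)$ contribute to the loss. Put $\gamma=p(3M^2R)-p(R)$. The triples $(x,y,z)\in A^3$ with $|x-y|<|x-z|$ have measure at most $p^3/2$. Therefore
\[
\tfrac12p^2\big(1-p-\gamma-e^{-1/\rho^2}\big)\le\tfrac12p^3+2\gamma+e^{-1/\rho^2}+2\eps .
\]
By Lemma~\ref{l:base}, $1-2p\ge2\eta_0$. So $\gamma\ge\eta^2\eta_0/4$ when $\rho$ is small in terms of $\eta$.

Let $j=\lceil4/(\eta^2\eta_0)\rceil$ and $R_\eta=\eta_0(3M^2)^{-j}$. If $p(R_\eta)\ge\eta$, then $j$ successive applications would produce total mass above $1$. Thus $p(R_\eta)<\eta$ for all small $\rho$, and $R_\eta$ depends only on $\eta$.
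\end{proof}

\subsection{Slices near the peripheral point}

Define the slices and their masses by
\[
S(R)=\{x\in\Sigma':|x|\le R,\ \ip{v_0}x\le C_0\delta(R)\},\qquad m(R)=\mu(S(R)).
\]
They increase with $R$. Let $\rho^{1/2}\le R\le\rho^{1/10}$, and write $p,\theta,\delta,m$ for the values at $R$. Then $\rho\le R^2\le\delta\le R$, and $S(R)$ contains $\Sigma'\cap\bar B(0,\delta)$. Hence
\begin{equation}\label{e:low}
p\ge m\ge\mu(\Sigma'\cap\bar B(0,\delta))\ge p(\delta)/2\ge\rho^5/2 .
\end{equation}

Put $C_1=2C_0^2$, $\Lambda=10C_1$ and $V=\{x\in\Sigma':\ip{v_R}x\le C_1\delta\}$. By \eqref{e:star}, every $x\in V$ satisfies
\begin{equation}\label{e:V}
|x|\le(C_1+3)R,\qquad\int_{|z|>R}b(x,z)\,d\mu(z)\le(C_1+3)\delta .
\end{equation}
Since $|v_R-v_0|\le\theta$ and $\delta(\Lambda R)\ge\Lambda\delta$, we have $S(R)\subset V\subset S(\Lambda R)$.

Move a Borel set $A\subset S(R)$ by $y^*=y+\delta v_R$. Then $\ip{v_R}y\le(C_0+1)\delta$ on $A$, and
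\[
|x-y^*|^2-|x-y|^2=\delta\{\delta|v_R|^2+2\ip{v_R}y-2\ip{v_R}x\}.
\]
By \eqref{e:star}, each voter $x\in\Sigma'$ with $|x|>a$ has $|x-y^*|\le|x-y|-a^2\delta/2$. These voters have mass at least $1/6$, so Lemma~\ref{l:move} gives
\begin{equation}\label{e:gain}
\frac{c\,\delta\,\mu(A)^2}{\delta+\diam A}\le\int_A\ell\,d\mu+2\eps .
\end{equation}
Every objecting voter in $\Sigma'$ belongs to $V$, and its contributing rivals lie in $\bar B(0,\Lambda R)$. Thus $\ell\le m(\Lambda R)p(\Lambda R)+e^{-1/\rho^2}$. It follows that
\begin{equation}\label{e:F}
\mu(A)\le C\,m(\Lambda R)\,p(\Lambda R)\Big(1+\frac{\diam A}{\delta(R)}\Big),\qquad A\subset S(R).
\end{equation}
Indeed, this is immediate from \eqref{e:low} if $\mu(A)\le\rho^{10}$, and otherwise the exponentially small errors are absorbed.

Put $D=\Lambda^{1640}$, which is an absolute constant. Call $R\in[\rho^{1/2},\rho^{1/8}]$ \emph{regular} if $m(\Lambda^2R)\le Dm(R)$ and $p(\Lambda^2R)\le Dp(R)$. Define also
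\[
q(R)=\frac{p(R)}R,\qquad H(R)=\int_{|z|>R}\frac{d\mu(z)}{|z|}.
\]

\begin{lemma}\label{l:reg}
If $R$ is regular, then $q(\delta(R))\le Cq(R)$ and $H(R)\le Cq(R)$.
\end{lemma}

\begin{proof}
Apply \eqref{e:F} at the scale $\Lambda R$. By regularity and $p\le\delta/R$,
\begin{equation}\label{e:Fr}
\mu(A)\le Cmp\Big(1+\frac{\diam A}\delta\Big)\le Cm\,\frac{\delta+\diam A}R,\qquad A\subset S(\Lambda R).
\end{equation}
Taking $A=S(R)$ in the first inequality gives $\theta\le Cp$. Taking $A=\Sigma'\cap\bar B(0,\delta)$ gives $p(\delta)\le Cp\delta/R$ by \eqref{e:low}. This is the first assertion.

For the second, we first show that $V$ is close to a line when $q/H$ is small. For $x\in V$ and $|z|>R$, put $\zeta=|z|-\ip x{\hat z}$. Then $b(x,z)(|x-z|+\zeta)=|x|^2-\ip x{\hat z}^2$ and $|x-z|+\zeta\le C|z|$. So
\[
b(x,z)\ge c\,\frac{|x|^2-\ip x{\hat z}^2}{|z|}.
\]
The operator $H^{-1}\int_{|z|>R}\hat z\otimes\hat z\,|z|^{-1}d\mu(z)$ is positive semidefinite with trace one, so every eigenvalue after the largest is at most $1/2$. Let $e$ be a leading unit eigenvector. By \eqref{e:V}, $H\operatorname{dist}(x,\mathbb Re)^2\le C\delta$ on $V$. As $\delta\le CR^2q$, the set $V$ lies within distance $\kappa R$ of $\mathbb Re$, where $\kappa=C(q/H)^{1/2}$.

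Put $\lambda=(\kappa+\theta)^{1/3}$. We claim that $\lambda\ge c$, and may assume that $\lambda$ is small. Note that $\delta\le\lambda R$. Move $A=S(R)$ by $\delta v_R$ as before. The triples contributing to $\int_A\ell\,d\mu$ with voter in $\Sigma'$ have $x\in V$, $y\in A$ and $|z|\le\Lambda R$. We split them into two classes.

\emph{Triples with $|z-y|<\lambda R$.} For each $z$, \eqref{e:Fr} bounds the mass of the possible $y$ by $C\lambda m$. Since $\mu(V)\le Dm$ and $p(\Lambda R)\le Dp$, these triples have measure at most $C\lambda m^2p$.

\emph{Triples with $|z-y|\ge\lambda R$.} Fix $y$ and $z$. A contributing voter has $0<|x-z|-|x-y|\le C_0\delta$, hence $|x-z|^2-|x-y|^2=O(\theta R^2)$. As $x,y\in V$, we may write $x-y=\xi e+O(\kappa R)$ with $|\xi|\le CR$. Therefore
\[
2\xi\ip e{z-y}=|z-y|^2+O(\lambda^3R^2).
\]
The right side is at least $\lambda^2R^2/2$. If a contributing voter exists, then $|\ip e{z-y}|\ge c\lambda^2R$, and $\xi$ is confined to an interval of length $C\lambda R$. The contributing voters thus form a set of diameter at most $C\lambda R$. Its mass is at most $C\lambda m$ by \eqref{e:Fr}. These triples also have measure at most $C\lambda m^2p$.

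Now \eqref{e:gain} gives $c\,\theta m^2\le C\lambda m^2p+3e^{-1/\rho^2}$. The last term is negligible by \eqref{e:low}, and $p\le\theta$, so $\lambda\ge c$. By Lemma~\ref{l:atom}, $\theta$ is as small as we please. Hence $\kappa\ge c$, which is the second assertion.
\end{proof}

\subsection{Counting scales}

Put $n=\frac18\log(1/\rho)$, and let $\mathcal I$ be the set of $s\in[n,4n]$ for which $e^{-s}$ is not regular. By \eqref{e:low}, $\log m(e^{-s})$ is nonincreasing on $[0,4n]$ with values in $[-41n,0]$. Hence
\[
\int_n^{4n}\log\frac{m(\Lambda^2e^{-s})}{m(e^{-s})}\,ds\le82\,n\log\Lambda ,
\]
and the same holds for $p$. By Markov's inequality and the choice of $D$, the Lebesgue measure of $\mathcal I$ satisfies $|\mathcal I|\le n/10$.

The function
\[
G(s)=\int\frac{d\mu(z)}{\max\{|z|,e^{-s}\}}=H(e^{-s})+q(e^{-s})
\]
is positive, nondecreasing and locally Lipschitz, with $G'(s)=q(e^{-s})$ almost everywhere. By Lemma~\ref{l:reg}, $(\log G)'\ge c$ almost everywhere on $[n,4n]\setminus\mathcal I$.

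Fix $N>0$ and put $\phi(s)=-\log\delta(e^{-s})=s-\log\theta(e^{-s})$. By Lemma~\ref{l:atom}, $s+N\le\phi(s)\le2s$ on $[n,2n]$ once $\rho$ is small in terms of $N$. Since $\phi(s)-s$ is nondecreasing, the inverse of $\phi$ is $1$-Lipschitz on its range, and $|\phi^{-1}(\mathcal I)|\le|\mathcal I|$. By Fubini's theorem, the set of $s$ with $|[s,s+N]\cap\mathcal I|>N/2$ has measure at most $2|\mathcal I|$. As $4|\mathcal I|<n$, some $s\in[n,2n]$ satisfies
\[
s\notin\mathcal I,\qquad\phi(s)\notin\mathcal I,\qquad|[s,s+N]\cap\mathcal I|\le N/2 .
\]
Both $R=e^{-s}$ and $\delta(R)$ are then regular, and Lemma~\ref{l:reg} gives
\[
e^{cN/2}G(s)\le G(\phi(s))\le Cq(\delta(R))\le Cq(R)\le CG(s).
\]
The constants do not depend on $N$. Choosing $N$ large, then $\rho$ small, and then $\eps$ small gives a contradiction. No normalized $\eps$-flat law exists, and Lemma~\ref{l:norm} completes the proof. \qed

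\section{Proof of Proposition~\ref{p:line}}\label{a:line}

Apart from gain and loss, the notation of Appendix~\ref{a:main} is not carried over.

\subsection{The upper bound}

Choose $u$ so that $A=(-\infty,u]$ has mass $1/3$, and move every $y\in A$ to $u$. Voters outside $A$ never object. With rivals in $A$, they give an integrated gain of $\frac23\cdot\frac12\cdot\frac19=\frac1{27}$. For a voter $x\in A$, a rival contributing to the loss has $|x-z|\le|x-u|$ and so lies in $A$. The integrated loss is therefore at most $\frac12\cdot\frac1{27}$. Thus $\int_A\{J_\mu-L(\mu)\}\,d\mu\ge1/54$. The same holds for the upper third, and \eqref{e:mean} gives $1/2-L(\mu)\ge1/27$.

\subsection{Construction of the middle third}

Fix a small $\eta>0$. Let $\mathcal K$ be the set of nonincreasing functions $W:[1,\infty)\to[e^{-1/(6\eta)},1]$ with $W(1)=1$ that are $\eta^{-1}$-Lipschitz in $\log x$. It is convex and compact for locally uniform convergence.

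For $W\in\mathcal K$, put $G=-\eta\log W$ on $[1,\infty)$ and $G=0$ on $[0,1]$. Let $\nu$ be the measure with distribution function $G$. Its mass is at most $1/6$, and
\begin{equation}\label{e:dens}
d\nu(x)\le\frac{dx}{xW(x)} .
\end{equation}
Let $\Psi(g)=g/3-g^2$, which increases on $[0,1/6]$, and define
\begin{gather*}
\Pi(x)=\tfrac13G(x/2)+\iint\sign(z-z')\,1\{0<2z-z'\le x\}\,d\nu(z)\,d\nu(z'),\\
\Delta(x)=\Pi(x)-\Psi(G(x)),\qquad \xi(x)=\min_{[x,2x]}\Pi-\Psi(G(x)).
\end{gather*}
We will see that $\Delta$ describes $J_\mu$ on the middle third, up to a constant. Increases of $\Pi$ come from pairs $z'<z$, with $z\sim\nu$ and $z'\sim\frac13\delta_0+\nu$, and occur at $2z-z'$.

By \eqref{e:dens}, pairs with $z'>M$ contribute $O_\eta(x/M)$ to $\Pi(x)$, uniformly on $\mathcal K$. On bounded sets, convergence of $W$ gives weak convergence of absolutely continuous measures. So $\Pi$ and $\xi$ are jointly continuous in $(W,x)$.

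Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,-2\eta]$ and to $1$ on $[-\eta,\infty)$. By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Hence some $W\in\mathcal K$ satisfies
\begin{equation}\label{e:fix}
W(x)=\max\Big\{e^{-1/(6\eta)},\ 1-\frac1\eta\int_1^x\chi(\xi(z))\,\frac{dz}z\Big\}.
\end{equation}

\begin{lemma}\label{l:mid}
For this $W$, the measure $\nu$ has compact support and mass $1/6$. Moreover $\Delta\ge-2\eta$ on $(0,\infty)$, and $\int\Delta\,d\nu\le4\eta^{1/4}$.
\end{lemma}

\begin{proof}
By symmetry in $z,z'$, we have $\Pi(\infty)\ge G(\infty)/3$. So $\Delta$ and $\xi$ have a common nonnegative limit at infinity. Thus $\chi(\xi)=1$ eventually, and by \eqref{e:fix} $G$ first reaches $1/6$ at a finite point $x^*$.

On the support of $\nu$ we have $\xi\ge-2\eta$. Let $y>0$. If $[y/2,y]$ meets the support, then $\Delta(y)\ge\xi(x)\ge-2\eta$, where $x$ is the last support point not exceeding $y$. Otherwise $\Delta$ is nonincreasing from $y$ to the next support point, or to infinity, because an increase of $\Pi$ at $w$ requires a support point in $[w/2,w]$. Again $\Delta(y)\ge-2\eta$.

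Let $(x_0,x_2)$ be a component of $\{x\in(1,x^*):\Delta(x)>-\eta\}$. Then $\Delta(x_0)\le0$, since either $\Delta(x_0)=-\eta$ or $x_0=1$. Let $x_1$ be the infimum of the points of this component at which $\xi<-\eta$, with $x_1=x_2$ if there are none. We bound the increase of $\Psi(G)$ on each side of $x_1$.

For $z\in[x_0,x_1]$, \eqref{e:fix} gives $\log(x_1/z)\le\eta W(z)$. Consider the pairs $z'<z$ with $x_0<2z-z'\le x_1$. Given $z'$, the possible $z\le x_0$ lie in an interval of logarithmic length at most $\log(x_1/x_0)$, and have mass at most $\eta$ by \eqref{e:dens}. Given $z\in(x_0,x_1]$, the possible $z'$ lie in $[2z-x_1,z]$. This interval has logarithmic length at most $2\log(x_1/z)$, and so mass at most $2\eta$. Hence $\Pi(x_1)-\Pi(x_0)\le3\eta$. As $\Delta(x_1)-\Delta(x_0)\ge-\eta$, the function $\Psi(G)$ increases by at most $4\eta$ on $[x_0,x_1]$.

If $x$ is in the component and $\xi(x)<-\eta$, then $\Pi(y)<\Psi(G(x))-\eta$ for some $y\ge x$. This forces $\Delta(y)<-\eta$, so $y\ge x_2$ and
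\[
\Psi(G(x_2))\le\Psi(G(y))\le\Pi(y)+2\eta\le\Psi(G(x))+\eta .
\]
So $\Psi(G)$ increases by at most $\eta$ on $[x_1,x_2]$.

Since $\Psi(g')-\Psi(g)\ge(g'-g)^2$ for $0\le g\le g'\le1/6$, each component has $\nu$-mass at most $\sqrt{5\eta}$. The positive variation of $\Delta$ is at most $1$, so $\Delta$ exceeds $h>0$ on at most $1/h$ components. Therefore $\int\Delta\,d\nu\le h+\sqrt{5\eta}/h$. Take $h=\eta^{1/4}$.
\end{proof}

\subsection{The lower bound}

As $u$ increases, the indicator $1\{|z-z'|\le|z-u|\}$ jumps by $-\sign(z-z')$ at $z'$ and by $\sign(z-z')$ at $2z-z'$. For an atomless law $\mu$ on $(0,\infty)$ with distribution function $F$, and $u\ge0$, it follows that
\begin{equation}\label{e:jump}
J_\mu(u)-J_\mu(0)=F(u)^2-F(u)+\iint\sign(z-z')\,1\{0<2z-z'\le u\}\,d\mu(z)\,d\mu(z').
\end{equation}

Let $\omega$ be the law of $\lambda^{2-U}$, with $U$ uniform on $[0,1]$. Let $\mu$ be the sum of $\frac13\omega+\nu$ and its reflection about $1/\lambda$. Keep $\eta$ fixed and let $\lambda\to0$. Every interval $[x,2x]$ has $\omega$-mass $o(1)$, uniformly in $x$, and $\nu$ has a bounded density and compact support.

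For $u\le1/\lambda$, pairs involving the reflected half contribute nothing to the double integral in \eqref{e:jump}. Up to a uniform $o(1)$, that integral equals $F(u)^2/2$ on $[0,\lambda]$ and $1/18+\Pi(u)$ on $[\lambda,1/\lambda]$. On the latter interval $F=1/3+G$. With $J_0=J_\mu(0)-1/6$ we obtain, uniformly,
\[
J_\mu(u)=J_0+o(1)+\begin{cases}\frac32\{F(u)-\frac13\}^2,&0\le u\le\lambda,\\[2pt] \Delta(u),&\lambda\le u\le1/\lambda .\end{cases}
\]
The function $J_\mu$ is symmetric about $1/\lambda$ and nonincreasing on $(-\infty,0]$. Lemma~\ref{l:mid} therefore gives $L(\mu)\ge J_0-2\eta-o(1)$. Integrating the last display and using \eqref{e:mean},
\[
\frac12=J_0+\frac1{27}+2\int\Delta\,d\nu+o(1).
\]
Hence $L(\mu)\ge25/54-8\eta^{1/4}-2\eta-o(1)$, and $\eta$ is arbitrary.

Finally, $J_\mu$ changes uniformly by at most twice the total variation distance when $\mu$ changes. Approximating $\mu$ by laws with positive continuous densities proves the second assertion. \qed

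\section{Proof of Proposition~\ref{p:non}}\label{a:non}

(i) On the unit sphere, $d(-x,u)=\pi-d(x,u)$. Since geodesic spheres are $\mu$-null, $F_\mu(x,u)+F_\mu(-x,u)=1$. Integrate in $x$ and use the symmetry of $\mu$.

(ii) Let $\mu$ be the law of $X=(\sigma_i3^{-i})_{i\ge1}$, where the $\sigma_i$ are independent uniform signs. Clipping each coordinate $u_i$ to $[-3^{-i},3^{-i}]$ does not increase $J_\mu(u)$. For a clipped point, $\|X-u\|_1=\frac12-\sum_i\sigma_iu_i$. By symmetry of the signs,
\[
J_\mu(u)=\PP\Big(\sum_i\sigma_i(Z_i-u_i)\ge0\Big)\ge\frac12 .
\]
Almost surely $Y\ne Z$, and then the first nonzero term of $\sum_i\sigma_i(Y_i-Z_i)$ exceeds in absolute value the sum of all later ones. So $\mu$ is tie-free, and \eqref{e:mean} gives $L(\mu)=1/2$. \qed

\end{document}
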